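\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\large\bf The Cost of Unknown Scatter in Testing a High-Dimensional Elliptical Location: Sharp Power for Thin-Shell Log-Concave Generators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In fixed dimension, not knowing the scatter matrix of an elliptical model costs no local power when testing its location. We show that this can fail in dimension $d$ even if $d/n\to0$, and we compute the loss. We consider known, smooth, log-concave generators for which the squared Mahalanobis distance minus $d$ has a limit law $\xi$. The generators $e^{-x^\beta}$ with $\beta$ proportional to $d$ are an example. When $d\to\infty$, $d/n\to0$ and $n/d^2\to\kappa$, we find the limiting maximin local power among all tests. The best efficiency relative to Hotelling's test is the unique solution $e$ of
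$$e=1+4\,\FI\big(\xi+\sqrt{2/(\kappa e)}\,Z\big),$$
where $\FI$ is Fisher information and $Z$ is an independent standard normal variable. It rises strictly from $1$ to the known-scatter value as $\kappa$ goes from $0$ to $\infty$. An affine invariant test with finite sample level attains it. For $0<\kappa<\infty$ we also obtain the efficiency of every step of the forward search based on Pitman's scatter estimator, and an optimal combination of the steps.
\end{abstract}

\section{Introduction}

The forward search orders the observations by Mahalanobis distance and fits a model to growing subsets. Chakraborty and Dhar (2018) used it to test $H_0:\mu=\mu_0$ from a sample $y_1,\dots,y_n$ with elliptical density
$$k_d\,|\Sigma|^{-1/2}g_d\big((y-\mu)'\Sigma^{-1}(y-\mu)\big),\qquad y\in\R^d .$$
Their estimator $\dot\mu_{\gamma,n}$ is the mean of the $[n\gamma]$ observations nearest to $\mu_0$, and $\Sigma$ is assumed known. Their article raises two questions. The first is how much can be gained over the sample mean in high dimension, in particular for the light-tailed generator $e^{-x^{100}}$, which they study for $d$ up to $100$. The second, which they leave open, is how the statistic $T_n^{1*}=n\|\Sigma^{-1/2}(\dot\mu_{\gamma,n}-\mu_0)\|^2$ behaves when $\Sigma$ has to be estimated.

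For fixed $d$ the two questions are unrelated. The scores for location and scatter are orthogonal, so the best efficiency is given by the Fisher information whether or not $\Sigma$ is known. See Bickel (1982), and Hallin and Paindaveine (2002) for signed-rank tests that attain it. For growing $d$, Bai and Saranadasa (1996) found the power of Hotelling's statistic, whose loss from estimating $\Sigma$ vanishes when $d/n\to0$. Sign-based procedures were studied by Paindaveine and Verdebout (2016), and by Feng, Liu and Ma (2021), whose inverse norm test is optimal among weighted sign tests. Feng (2026) and Feng, Zhou and Wang (2026) describe recent developments. These works analyse particular tests or classes of tests.

We determine the best power of \emph{any} test, for a known generator satisfying Condition (G) below and for $d\to\infty$ with $d=o(n)$. Under (G) the data lie in a thin shell, and all the information beyond that in the sample mean comes from their positions inside the shell. When $n$ is of order $d^2$, the uncertainty about $\Sigma$ blurs these positions by a normal error as wide as the shell. The efficiency bound is the Fisher information of the blurred shell, and the size of the blur is in turn determined by this information (Theorems 3.1 and 3.2). The classical conclusion is recovered exactly when $n/d^2\to\infty$.

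Fixed point equations involving the Fisher information of a Gaussian convolution are known in high-dimensional regression: see Bean, Bickel, El Karoui and Yu (2013), Donoho and Montanari (2016), and Barbier et al.\ (2019). Maillard et al.\ (2024) study matrix estimation from order $d^2$ quadratic measurements. Our leave-two-out argument follows the cavity method for log-concave measures (Shcherbina and Tirozzi (2003), Talagrand (2011), Barbier, Panchenko and S\'aenz (2022)). The expansion of a likelihood ratio averaged over a sphere is in the spirit of Cutting, Paindaveine and Verdebout (2017). What is new here, to our knowledge, is the efficiency bound for elliptical location and a test that attains it.

Section 2 defines the model, the tests and the efficiency function. Section 3 states the results on local power, and Section 4 discusses their scope. Appendix A contains the proofs, and Appendix B the properties of the efficiency function.

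\section{Formulation of the Tests and Their Properties}

Throughout, $d=d_n$ and
\begin{equation}\label{regime}
d\to\infty,\qquad d/n\to0,\qquad n/d^2\to\kappa\in[0,\infty].
\end{equation}
The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Put $V_d(u)=-\log\{g_d(d+u)/g_d(d)\}$ for $u\ge-d$.

\head{Condition (G).} {\it Each $V_d$ is convex and four times continuously differentiable, and $|V_d^{(k)}|\le C(1+|V_d'|)$ for $k=2,3,4$, with $C$ independent of $d$. Moreover $V_d$ converges pointwise to a finite function $V$ on $\R$ with $\int e^{u/2-V(u)}du<\infty$.}

\medskip
Let $\xi$ have the density $p(u)\propto e^{u/2-V(u)}$. It is the limit in law of $(y_1-\mu)'\Sigma^{-1}(y_1-\mu)-d$, and $\Sigma$ is the covariance matrix up to a factor $1+O(1/d)$ (Lemma 1). The score functions are
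$$\psi_d=2V_d',\qquad \psi=2V'=1-2p'/p .$$

\head{Remark 2.1.} If $\beta/d\to b\in(0,\infty)$, the generator $e^{-x^\beta}$, rescaled to $\exp\{-(x/d)^\beta/(2b)\}$, satisfies (G) with $V(u)=(e^{bu}-1)/(2b)$. Indeed, the derivatives of orders two to four are at most $CV_d'$ for $x\ge d/2$ and are bounded for $x\le d/2$. Here $\psi(\xi)=e^{b\xi}$ is a gamma variable with mean $1$ and variance $2b$. A second example is the normal shell $g_d(x)=\exp\{-x/2-(x-d)^2/(2\sigma^2)\}$, for which $\xi\sim N(0,\sigma^2)$.

\medskip
To estimate the precision matrix under $H_0$ we use the invariant (Pitman) posterior on positive definite matrices,
\begin{equation}\label{pitman}
\Pi(dM)\ \propto\ |M|^{(n-d-1)/2}\prod_{i=1}^n g_d\big((y_i-\mu_0)'M(y_i-\mu_0)\big)\,dM .
\end{equation}
It is log-concave. Averages under $\Pi$ are written $\av{\cdot}$. Let $\bar M=\av{M}$ and $D_i^2=(y_i-\mu_0)'\bar M(y_i-\mu_0)$. Let $R_i$ be the rank of $D_i$, with ties broken by index. For weights $w=(w_1,\dots,w_n)$ define
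$$T_n(w)=\frac1n\Big\|\bar M^{1/2}\sum_{i=1}^n w_i(y_i-\mu_0)\Big\|^2 .$$
We use three kinds of weights.
\begin{itemize}
\item \emph{Posterior scores:} $w_i^*=\av{\psi_d((y_i-\mu_0)'M(y_i-\mu_0)-d)}$.
\item \emph{Forward search at step $\gamma\in(0,1)$:} $w_i^\gamma=1\{R_i\le[n\gamma]\}$. Then $T_n(w^\gamma)$ is a constant multiple of $T_n^{1*}$, with $\bar M$ in place of $\Sigma^{-1}$.
\item \emph{Rank scores:} $w_i^K=n\int_{(R_i-1)/n}^{R_i/n}K(u)\,du$, for a nonzero $K\in L^4(0,1)$.
\end{itemize}
Every statistic is calibrated by sign changes. We recompute it for the $2^n$ samples $\mu_0\pm(y_i-\mu_0)$, and reject if the observed value exceeds the $\lceil(1-\alpha)2^n\rceil$-th smallest of these values. The weights and $\bar M$ are the same for all $2^n$ samples.

\head{Proposition 2.1.} {\it Assume (G) and $n>d$. The three tests are affine invariant. They have level at most $\alpha$ whenever the $y_i-\mu_0$ are independent, are symmetric about zero and almost surely span $\R^d$, whether or not $g_d$ is their generator.}

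\subsection{The Efficiency Function}

Let $Z\sim N(0,1)$ be independent of $\xi$. For $\tau\ge0$ let $\FI(\tau)$ be the Fisher information for location of $\xi+\tau Z$, and put
$$J(\tau)=1+4\FI(\tau),\qquad J_0=J(0)=E\psi(\xi)^2 .$$
The constant $J_0$ is the limiting Fisher information per coordinate for $\mu$ when $\Sigma=I$.

\head{Proposition 2.2.} {\it Assume (G). For $0<\kappa<\infty$ the equation
\begin{equation}\label{fixed}
\tau^2J(\tau)=2/\kappa
\end{equation}
has a unique solution $\tau_\kappa>0$. Put $e(\kappa)=J(\tau_\kappa)$, $e(0)=1$ and $e(\infty)=J_0$. Then $e$ is continuous and strictly increasing on $[0,\infty]$, and $e(\kappa)\le1/(1-2\kappa)$ for $\kappa<1/2$. If the $g_d$ are nonincreasing, then $e(\kappa)\le4+\pi\kappa$.}

\medskip
For $e^{-x^\beta}$ we have $J_0=1+2b$. This is unbounded in $b$, whereas $e(\kappa)\le4+\pi\kappa$ for every $b$. For the normal shell, $e(\kappa)$ is the positive root of $\kappa\sigma^2e^2+(2-\kappa\sigma^2-4\kappa)e-2=0$.

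\begin{center}
{\bf Table 1:} The efficiency $e(\kappa)$ for the normal shell.\\[4pt]
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$\kappa$&0&0.1&0.5&1&2&10&$\infty$\\\hline
$\sigma^2=4$&1&1.19&1.62&1.78&1.88&1.98&2\\\hline
$\sigma^2=1$&1&1.23&2.56&3.56&4.24&4.84&5\\\hline
$\sigma^2=1/4$&1&1.25&4.53&9.82&13.30&16.25&17\\\hline
\end{tabular}
\end{center}

\section{Asymptotic Power under Local Alternatives}

Fix $\lambda>0$ and consider the alternatives
$$H_{1n}:\quad n(\mu-\mu_0)'\Sigma^{-1}(\mu-\mu_0)=\lambda\sqrt{2d}.$$
The power of an affine invariant test is constant on $H_{1n}$. We say that such a test has \emph{efficiency} $e$ if its power tends to $\Phi(\lambda e-z_\alpha)$ for every $\lambda$. The first theorem concerns all tests, invariant or not.

\head{Theorem 3.1.} {\it Assume (G) and (\ref{regime}), and fix $\varepsilon>0$. Let $\varphi_n$ be tests, possibly depending on $g_d$ and $\lambda$, whose level under $H_0$ is at most $\alpha$ for every $\Sigma$ with $\|\Sigma-I\|\le\varepsilon$. Then
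$$\limsup_{n\to\infty}\ \inf_{(\mu,\Sigma)\in H_{1n},\ \|\Sigma-I\|\le\varepsilon}E_{\mu,\Sigma}\,\varphi_n\ \le\ \Phi\big(\lambda e(\kappa)-z_\alpha\big).$$}

\head{Theorem 3.2.} {\it Assume (G) and (\ref{regime}). The test based on $T_n(w^*)$ has efficiency $e(\kappa)$. Hotelling's statistic, calibrated by sign changes, has efficiency $1$.}

\head{Corollary 3.1.} {\it Assume (G) and (\ref{regime}). The maximin power against $H_{1n}$ among level $\alpha$ tests tends to $\Phi(\lambda e(\kappa)-z_\alpha)$ if $\Sigma$ is unknown, and to $\Phi(\lambda J_0-z_\alpha)$ if $\Sigma$ is known. The two limits agree if and only if $\kappa=\infty$.}

\head{Remark 3.1.} For $\kappa<\infty$, Theorem 3.1 shows that the loss remains even if $\Sigma$ is known to within an arbitrarily small fixed error in operator norm. Consistency of a scatter estimator in that norm is therefore not enough to justify plugging it in.

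\medskip
We turn to the forward search. For $0<\kappa<\infty$ let $f$ and $F$ be the density and distribution function of $\xi+\tau_\kappa Z$, and put
$$K_\kappa(u)=1-2(f'/f)(F^{-1}(u)).$$

\head{Theorem 3.3.} {\it Assume (G) and (\ref{regime}) with $0<\kappa<\infty$.

(a) The test based on $T_n(w^K)$ has efficiency $(\int_0^1KK_\kappa)^2/\int_0^1K^2$. For $K=K_\kappa$ this equals $e(\kappa)$.

(b) The forward search test based on $T_n(w^\gamma)$ has efficiency $\{\gamma-2f(F^{-1}(\gamma))\}^2/\gamma$. If the $g_d$ are nonincreasing, this is less than $\gamma$.}

\head{Remark 3.2.} Let $\dot\mu_{(m)}$ be the mean of the $m$ observations with smallest $D_i$. Let $w_{(m)}$ be the weight given to rank $m$, with $w_{(n+1)}=0$. Summation by parts gives
$$\sum_iw_i(y_i-\mu_0)=\sum_{m=1}^n m\,(w_{(m)}-w_{(m+1)})(\dot\mu_{(m)}-\mu_0).$$
So the optimal rank test is a combination of the steps of the search. Since $K_\kappa$ is nondecreasing, every step but the last has a nonpositive coefficient. For unimodal generators satisfying (G), a single step is worse than the mean, and the gain comes from \emph{subtracting} the early steps from the mean.

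\section{Concluding Remarks}

\noindent{\bf Relation to the earlier efficiency calculation:} Theorem 2.2 of Chakraborty and Dhar (2018) reports an unbounded efficiency for $e^{-x^{100}}$ as $d\to\infty$ with $\Sigma$ known. The variance formula behind it changes when $g$ is multiplied by a constant, and we have not used it. Theorem 3.3 describes their statistic $T_n^{1*}$ for the scatter estimator $\bar M^{-1}$. Theorem 3.1 bounds its maximin power for every scatter estimator.

\head{Limits of the results:} The generator is needed for optimality, though not for the level. Condition (G) excludes heavy tails, shells of growing width such as the Gaussian one, and the uniform distribution on an ellipsoid. Equation (\ref{fixed}) still makes sense for the last of these, but our proof needs $J_0<\infty$. We have not treated $d$ proportional to $n$, or the estimation of $\mu$.

\head{Main contribution:} Under (G) and (\ref{regime}), the efficiency bound for location with unknown scatter is $e(\kappa)$, and it is attained. It falls short of the Fisher information unless $n/d^2\to\infty$.

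\section{Appendix A: Proofs}

Take $\mu_0=0$. From now on $x_1,x_2,\dots$ are independent with location $0$, scatter $I$ and generator $g_d$. Write
$$\xi_i^0=\|x_i\|^2-d,\qquad\psi_i^0=\psi_d(\xi_i^0),\qquad U(x)=V_d(\|x\|^2-d).$$
Constants $c,C$ do not depend on $n$, and $d$ is taken large. Limits of random variables are in probability unless stated otherwise. Lemmas 1--4 deal with known scatter and with general weights. Lemmas 5--8 analyse the posterior.

\head{Proof of Proposition 2.1.} The convex function $V_d$ grows at least linearly at $+\infty$. Hence the integrals defining $\Pi$, $\bar M$ and $w^*$ converge when the data span $\R^d$; for $w^*$ use (\ref{growth}) below. The measure $\Pi$ is affine equivariant, which gives invariance. Given the matrices $y_iy_i'$, the $2^n$ sign patterns are equally likely, which gives the level. $\Box$

\head{Lemma 1.} {\it (a) The density of $\xi_1^0$ converges to $p$ and is at most $Ce^{-c|u|}$. Also $\psi_d\to\psi$ locally uniformly.

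(b) Let $\rho=\|\mu\|\le1$ and $|s|\le1$, and let $\partial$ be the derivative along $\mu$. For $1\le k\le4$ and each $r<\infty$, the $L^r$ norm of $V_d^{(k)}(\|x_1+s\mu\|^2-d)$ is at most $C_r$, and that of $\partial^kU(x_1+s\mu)$ is at most $C_r\rho^k$.

In particular $E\psi_1^0\to1$ and $J_d:=E\|\nabla U(x_1)\|^2/d\to J_0$.}

\head{Proof.} The density is proportional to $q_d(u)=(1+u/d)^{d/2-1}e^{-V_d(u)}$. These functions are log-concave and converge pointwise to an integrable function, so they have a common exponential bound. The convex functions $V_d$ converge locally uniformly and have locally bounded second derivatives, so their derivatives converge as well. This proves (a).

Convexity gives $V_d(u)\ge-C|u|$. So the total variation of $V_d$ between $0$ and $u$ is at most $V_d(u)_++C|u|$. Integrating $|V_d''|\le C(1+|V_d'|)$, we get
\begin{equation}\label{growth}
|V_d'(u)|\le C(1+|u|+V_d(u)_+)\le C(1+|u|+|\log q_d(u)|).
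\end{equation}
By (a), all moments of $V_d'(\xi_1^0)$ are therefore bounded. Gronwall's inequality gives $1+|V_d'(u+h)|\le e^{C|h|}(1+|V_d'(u)|)$. Apply this with $h=2s\mu'x_1+s^2\rho^2$. Given $\|x_1\|$, the variable $\mu'x_1$ is sub-Gaussian with variance proxy $\rho^2\|x_1\|^2/d$. Hence every fixed moment of $e^{C|h|}$ is bounded, and $\mu'x_1$ has $L^r$ norm at most $C_r\rho$. Condition (G), the chain rule and H\"older's inequality now give (b). $\Box$

\medskip
For $w\in\R^n$ and positive definite $M$, define
$$S(w,M)=\frac1{n\sqrt{2d}}\sum_{i\ne j}w_iw_j\,x_i'Mx_j,\qquad S^0=S(\psi^0,I).$$

\head{Lemma 2.} {\it Let $(w^a,M^a)$, $a=1,\dots,k$, be random. Assume that their joint law with the data is unchanged when any $x_i$ is replaced by $-x_i$, and that
$$\|M^a-I\|\to0,\qquad n^{-1}\sum_i(w_i^a)^4=O_P(1),\qquad n^{-1}\sum_iw_i^aw_i^b\to c_{ab}$$
for constants $c_{ab}$. Given all $w^a$, $M^a$ and $x_ix_i'$, the law of $(S(w^a,M^a))_{a\le k}$ converges weakly, in probability, to the centred normal law with covariances $c_{ab}^2$.}

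\head{Proof.} Let $X_i=x_ix_i'-Ex_ix_i'$, and let $\mathcal K$ be the matrix with entries $\tr(X_iX_j)$. The covariance operator $\mathcal C$ of $X_1$ has eigenvalue $2E\|x_1\|^4/\{d(d+2)\}$ on traceless symmetric matrices, and eigenvalue $\Var(\xi_1^0)/d$ on $I$. Thus
$$E\,\mathcal K_{12}\mathcal K_{23}\mathcal K_{34}\mathcal K_{41}=\tr\mathcal C^4\le Cd^2 .$$
Also $E\mathcal K_{12}^4\le Cd^4$. So the fourth power of the off-diagonal part of $\mathcal K$ has expected trace at most $C(n^4d^2+n^3d^4)$. The diagonal entries are at most $C\max_i\|x_i\|^4+Cd=O_P(d^2+\sqrt n)$. Hence $\|\mathcal K\|=o_P(nd)$.

For any weights $c_i$, even dependent on the data, $\|\sum c_iX_i\|_F^2\le\|\mathcal K\|\sum c_i^2$. It follows that
$$C_{ab}:=n^{-1}\sum_iw_i^aw_i^bx_ix_i'\quad\text{satisfies}\quad\|C_{ab}-c_{ab}I\|_F=o_P(\sqrt d).$$
Let $A^a$ have entries $w_i^aw_j^ax_i'M^ax_j/(n\sqrt{2d})$. Then
$$\|A^a\|\le\frac{\|M^a\|\,\|C_{aa}\|}{\sqrt{2d}}\to0,\qquad 2\tr(A^aA^b)=\frac{\tr(M^aC_{ab}M^bC_{ab})}d\to c_{ab}^2 .$$
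The diagonal of $A^a$ has squared Frobenius norm $O_P((d^2+\sqrt n)/(nd))\to0$.

Conditionally, any linear combination of the $S(w^a,M^a)$ is thus a quadratic form in independent signs. Its matrix has zero diagonal, operator norm tending to zero and convergent Frobenius norm. Such forms are asymptotically normal (de Jong (1987)). $\Box$

\medskip
Let $P_0$ be the law of $(x_i)_{i\le n}$. Let $P_1$ be the law of $(x_i+\mu)_{i\le n}$, where $\mu$ is independent of the $x_i$ and uniform on the sphere of radius $\rho$, with $n\rho^2=\lambda\sqrt{2d}$. Put
$$\Lambda=dP_1/dP_0,\qquad h_L(s)=\min\{L,\ \exp(\lambda s-\lambda^2J_0^2/2)\}.$$

\head{Lemma 3.} {\it $\lim_{L\to\infty}\limsup_nE_0|\Lambda-h_L(S^0)|=0$. Consequently $\Lambda$ is uniformly integrable, $P_1$ is contiguous to $P_0$, and $\log\Lambda=\lambda S^0-\lambda^2J_0^2/2+o_P(1)$ under $P_0$.}

\head{Proof.} Let $\Lambda_\mu$ be the likelihood ratio for a fixed $\mu$. Let $\Gamma$ be $n^{-1/2}$ times the sum of $\nabla U$ over the observations. Put $\tilde\Lambda_\mu=\exp(\sqrt n\,\mu'\Gamma-n\rho^2J_d/2)$, and let $\tilde\Lambda$ be its average over $\mu$.

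\emph{Step 1.} If the observations are $x_i+\mu$, then
$$\log\Lambda_\mu-\sqrt n\,\mu'\Gamma=-\sum_i\int_0^1s\,\partial^2U(x_i+s\mu)\,ds .$$
The function $s\mapsto E\partial^2U(x_1+s\mu)$ is even and equals $J_d\rho^2$ at zero. Its second derivative is $O(\rho^4)$ by Lemma 1. So the right side has mean $-n\rho^2J_d/2+O(n\rho^4)$ and variance $O(n\rho^4)$. Since $n\rho^4=2\lambda^2d/n\to0$, we get $\log(\Lambda_\mu/\tilde\Lambda_\mu)\to0$ under the alternative $\mu$.

\emph{Step 2.} Put $\zeta_i=\nabla U(x_i+\mu)$. By symmetry $E\zeta_1$ is a multiple of $\mu$. Lemma 1 gives $\|E\zeta_1\|=O(\rho)$ and $\|E\zeta_1\zeta_1'\|=O(1)$. Hence $n^{-1}\sum_{i\ne j}\zeta_i'\zeta_j$ has mean $O(\sqrt d)$ and variance $O(d)$.

The even function $s\mapsto E\|\nabla U(x_1+s\mu)\|^2$ has second derivative $O(d\rho^2)=o(\sqrt d)$. Hence $n^{-1}\sum\|\zeta_i\|^2$ has mean $dJ_d+o(\sqrt d)$ and variance $O(d^2/n)=o(d)$. The same bounds hold for $\mu=0$. Therefore, under both $P_0$ and $P_1$, the statistic $S^0$ computed from the observations is tight, and
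$$\|\Gamma\|^2=dJ_d+\sqrt{2d}\,S^0+o_P(\sqrt d).$$

\emph{Step 3.} Let $\omega$ be uniform on the unit sphere. The derivative $r_d(t)$ of $\log Ee^{t\omega_1}$ is a ratio of Bessel functions. It is nonnegative for $t\ge0$ and satisfies $r_d=t/(d+tr_{d+2})$. Using this twice and integrating,
$$\log Ee^{t\omega_1}=\frac{t^2}{2d}-\frac{t^4}{4d^2(d+2)}+O(t^6/d^5).$$
With $t^2=n\rho^2\|\Gamma\|^2=O_P(d^{3/2})$, this gives
$$\log\tilde\Lambda=\lambda S^0-\lambda^2J_0^2/2+o_P(1)$$
under both laws.

\emph{Step 4.} Put $Y=e^\epsilon\min(\tilde\Lambda,L)$. On $\{\tilde\Lambda\le L\}$, the difference $\Lambda-Y$ is at most the average over $\mu$ of $\Lambda_\mu1\{\Lambda_\mu>e^\epsilon\tilde\Lambda_\mu\}$. The null expectation of this average tends to zero by Step 1. Thus
$$E_0(\Lambda-Y)_+\le P_1(\tilde\Lambda>L)+o(1).$$
By Lemma 2, $S^0$ is asymptotically $N(0,J_0^2)$ under $P_0$, so $\limsup E_0Y\le e^\epsilon$. Finally $E_0|\Lambda-Y|=2E_0(\Lambda-Y)_++E_0Y-1$. Let $\epsilon\to0$ and then $L\to\infty$, using the tightness of $\tilde\Lambda$ under $P_1$. $\Box$

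\head{Lemma 4.} {\it Let $w$ and $\hat M$ be functions of the data that are unaffected by sign changes, with $w$ invariant and $\hat M$ equivariant under rotations. Suppose that under $P_0$
$$\|\hat M-I\|\to0,\quad n^{-1}\sum w_i^4=O_P(1),\quad n^{-1}\sum w_i^2\to a>0,\quad n^{-1}\sum w_i\psi_i^0\to b .$$
Then the sign change test based on $\|\hat M^{1/2}\sum w_iy_i\|^2$ has limiting power $\Phi(\lambda b^2/a-z_\alpha)$ when $\Sigma=I$ and $\|\mu\|=\rho$.}

\head{Proof.} The diagonal terms of the statistic do not depend on the signs, so the test is the one based on $S(w,\hat M)$. By Lemma 2 its critical value tends to $az_\alpha$ under $P_0$, and hence under $P_1$. Also $(S(w,\hat M),S^0)$ is asymptotically normal under $P_0$, with variances $a^2,J_0^2$ and covariance $b^2$. By Lemma 3 and Le Cam's third lemma, $S(w,\hat M)$ is asymptotically $N(\lambda b^2,a^2)$ under $P_1$. By rotation invariance, the power under $P_1$ is the power at each $\mu$ of norm $\rho$. $\Box$

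\medskip
The lower bound needs a slight extension of (\ref{pitman}). Let $\ell\ge0$ be an integer with $\ell=o(\min(n,d^2))$. Let $z_1,\dots,z_\ell$ be further independent $N(0,I)$ vectors. Put $B=\sum z_jz_j'$ and $N=n+\ell-d-1$, and define
\begin{equation}\label{post}
\Pi_n(dM)\ \propto\ |M|^{N/2}e^{-\tr(BM)/2}\prod_{i=1}^ng_d(x_i'Mx_i)\,dM .
\end{equation}
For $\ell=0$ this is (\ref{pitman}). Given the data $\mathcal D=(x_1,\dots,x_n,z_1,\dots,z_\ell)$, let $M^1,M^2,\dots$ be independent draws from $\Pi_n$. Let $M^0=I$ be the true precision matrix. The bracket $\av{\cdot}$ now averages over the draws. Put
$$\xi_i^a=x_i'M^ax_i-d,\qquad\psi_i^a=\psi_d(\xi_i^a).$$
A function of the data and the matrices is called \emph{invariant} if it is unchanged by $x_i\mapsto Ax_i$, $z_j\mapsto Az_j$, $M^a\mapsto(A')^{-1}M^aA^{-1}$ for every nonsingular $A$.

\head{Lemma 5.} {\it For invariant $H\ge0$, the expectation $EH(\mathcal D,M^0,\dots,M^k)$ is unchanged when $M^0,\dots,M^k$ are permuted.}

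\head{Proof.} This is the usual property of invariant posteriors (cf.\ Eaton (1989)). The measure $\nu(dM)=|M|^{-(d+1)/2}dM$ is invariant under congruences and inversion. Draw $M^0$ from $\nu$, then $\mathcal D$ from the model with precision $M^0$, then $M^1,\dots,M^k$ from (\ref{post}). Since (\ref{post}) is the posterior for $\nu$, the resulting $\sigma$-finite measure is symmetric in $M^0,\dots,M^k$.

Let $W=\sum x_ix_i'$, and let $h\ge0$ be a function of the eigenvalues with $\int h\,d\nu=1$. Integrate $H\cdot h(W)$ against the symmetric measure, and standardize the data by $M^0$. The result is $EH$, because $\int h(M^{-1/2}WM^{-1/2})\,\nu(dM)=1$ for every positive definite $W$. $\Box$

\medskip
In particular $(\xi_i^a)_{i\le n}$ has the same law for every $a\ge0$. So all moments of $\xi_i^a$ and $\psi_i^a$ are bounded.

Let $\delta(M,M')=\|\log(M^{-1/2}M'M^{-1/2})\|_F$ be the invariant Riemannian distance. Put $t_n=\av{\delta(M^1,M^2)}$ and $\bar M=\av{M^1}$.

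\head{Lemma 6.} {\it (a) $\|M^1-I\|\to0$ and $\|\bar M-I\|\to0$.

(b) $E(\log|M^1|)^2\le4d/N$, and $\delta(M^a,M^b)-t_n\to0$ for $0\le a<b$.

(c) If $\kappa>0$, then $t_n\le C$ and
\begin{equation}\label{stein}
\frac{d(d+1)}n=\frac{t_n^2}2+\frac1{2n}\sum_{i=1}^n\av{(\xi_i^1-\xi_i^2)(\psi_i^1-\psi_i^2)}+r_n,\qquad E|r_n|\to0 .
\end{equation}}

\head{Proof.} The density of $\Pi_n$ is $|M|^{N/2}$ times a log-concave function.

(a) Fix the data and a vector $v\ne0$. The function $|M|/(v'Mv)$ is log-concave in $M$, being a constant multiple of the determinant of a Schur complement. Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)). So the density of $s=v'Mv$ is $s^{N/2}$ times a log-concave function.

Let $s_0$ be its mode. The ratio of this density to $s^{N/2}e^{-Ns/(2s_0)}$ is log-concave and maximal at $s_0$. On each side of $s_0$, the distance $|s-s_0|$ is therefore stochastically smaller than under the corresponding gamma law conditioned on that side. Hence $\av{s}/s_0=1+O(N^{-1/2})$, and for fixed $\epsilon\in(0,1)$,
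$$\Pi_n\big(|v'Mv/v'\bar Mv-1|>\epsilon\big)\le Ce^{-cN\epsilon^2}.$$
Take a union bound over a $1/4$-net of size $9^d$ of the set $\{v:v'\bar Mv=1\}$. As $d=o(N)$, the eigenvalues of $\bar M^{-1}M^1$ tend to $1$ uniformly. By Lemma 5 so do those of $\bar M^{-1}M^0$.

(b) The Brascamp--Lieb (1976) inequality bounds the variance of $h$ under a density $e^{-H}$, with $H$ strictly convex, by the mean of $(\nabla h)'(\nabla^2H)^{-1}\nabla h$. Here it gives
\begin{equation}\label{BL}
\Var_{\Pi_n}h\le\frac2N\av{\|M^{1/2}\,\nabla h\,M^{1/2}\|_F^2}.
\end{equation}
The norm on the right is the Riemannian norm of the gradient. It equals $\sqrt d$ for $\log|M|$, and is at most $1$ for $\delta$ in each argument. Hence $\av{(\log|M^1|-\log|M^2|)^2}\le4d/N$ and $\av{(\delta(M^1,M^2)-t_n)^2}\le4/N$. Now apply Lemma 5.

(c) The gradient of the log-density is
$$G(M)=\frac N2M^{-1}-\frac B2-\frac12\sum_i\psi_d(x_i'Mx_i-d)\,x_ix_i'.$$
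The density vanishes on the boundary of the cone and decays exponentially. Integration by parts gives $\av{G}=0$ and $\av{\tr(MG)}=-d(d+1)/2$. So the average of $\tr\{(M^1-M^2)(G(M^2)-G(M^1))\}$ is $d(d+1)$. That is,
$$d(d+1)=\frac N2\av{Q}+\frac12\sum_i\av{(\xi_i^1-\xi_i^2)(\psi_i^1-\psi_i^2)},\qquad Q=\sum_j(2\cosh l_j-2),$$
where the $e^{l_j}$ are the eigenvalues of $(M^1)^{-1}M^2$.

The sum over $i$ is nonnegative because $\psi_d$ is nondecreasing. With $\delta=\delta(M^1,M^2)$ we have $\delta^2\le Q\le\delta^2e^{\max|l_j|}\le\delta^2e^\delta$. Hence $t_n^2\le2d(d+1)/N\le C$. By (a) and (b), $Q-t_n^2\to0$. A Poincar\'e inequality implies exponential integrability of Lipschitz functions (Gromov and Milman (1983)), so (\ref{BL}) gives $\av{e^{c\sqrt N|\delta-t_n|}}\le C$. Thus $\av{Q^2}\le C$ and $E|\av{Q}-t_n^2|\to0$. Since $N/n\to1$, this proves (\ref{stein}). $\Box$

\medskip
For $\tau\ge0$, let $\mathcal L_\tau$ be the law of the sequence $(\xi,\xi^1,\xi^2,\dots)$ in which $\xi^1,\xi^2,\dots$ are independent draws from the conditional law of $\xi$ given $\eta=\xi+\tau Z$.

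\head{Lemma 7.} {\it If $0<\kappa<\infty$, the sequences $(\xi_1^a)_{a\ge0}$ and $(\xi_2^a)_{a\ge0}$ converge jointly in law to two independent sequences with law $\mathcal L_{\tau_\kappa}$.}

\head{Proof.} Let $\Pi_c$ be the posterior computed without $x_1$ and $x_2$, and let $t_c$ be the corresponding value of $t_n$. Lemmas 5 and 6 apply to $\Pi_c$. It suffices to work along a subsequence on which $t_c$ converges in law to a bounded random variable $\tau$.

\emph{Step 1: draws from $\Pi_c$.} Let $M^a=I+\Delta^a$, $a\ge1$, be drawn from $\Pi_c$, and let $\Delta^0=0$. By Lemma 6, $\|\Delta^a\|\to0$, $\log|M^a|\to0$ and $\|\Delta^a-\Delta^b\|_F^2=t_c^2+o_P(1)$ for $a\ne b$. Expanding the log-determinant and polarizing, we obtain for $a,b\ge1$
$$\tr\Delta^a=t_c^2/2+o_P(1),\qquad2\tr(\Delta^a\Delta^b)=t_c^2\,(1+1\{a=b\})+o_P(1).$$
The vectors $x_1,x_2$ are independent of these matrices. Write $x_i=\|x_i\|\,u_i/\|u_i\|$, with $u_i\sim N(0,I)$ independent of $\|x_i\|$. Then
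$$\xi_i^a-\xi_i^0=(1+o_P(1))\,u_i'\Delta^au_i .$$
Given the matrices, these Gaussian quadratic forms are asymptotically jointly normal, because $\|\Delta^a\|\to0$. Their means are $\tr\Delta^a$ and their covariances are $2\tr(\Delta^a\Delta^b)$. So for $i=1,2$, jointly with $t_c$, we have in law
\begin{equation}\label{cav}
\xi_i^0\to\xi_i,\qquad\xi_i^a\to\eta_i+\tau^2/2+\tau Z_i^a,\qquad\eta_i=\xi_i+\tau Z_i .
\end{equation}
Here $\xi_1,\xi_2$ have density $p$, the $Z_i$ and $Z_i^a$ are standard normal, and all these variables and $\tau$ are independent.

\emph{Step 2: restoring $x_1$ and $x_2$.} Write $\xi_i(M)=x_i'Mx_i-d$. Then $\Pi_n\propto W\,\Pi_c$, where
$$W(M)=|M|\exp\{-V_d(\xi_1(M))-V_d(\xi_2(M))\}.$$
Put $\chi(M)=\exp[-\epsilon\{(\log|M|)^2+\xi_1(M)^2+\xi_2(M)^2\}]$. The total variation distance between $\Pi_n$ and the probability measure proportional to $\chi W\Pi_c$ is at most $\av{1-\chi}$. By Lemmas 5 and 6 its expectation is at most $C\epsilon$.

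Since $V_d(u)\ge-C|u|$, the product $\chi W$ is a positive, bounded, continuous function of $(\log|M|,\xi_1(M),\xi_2(M))$, and this function converges uniformly as $d\to\infty$. The $\Pi_c$-average of a bounded function of finitely many draws is approximated in $L^2$, uniformly in $n$, by its empirical average over many independent sets of draws. By (\ref{cav}), the numerator and the denominator of any $\chi W$-weighted average of a bounded continuous function therefore converge jointly in law. The limit of the denominator is positive.

Now let $\epsilon\to0$. We find that, for draws from $\Pi_n$, (\ref{cav}) holds with each $N(\eta_i+\tau^2/2,\tau^2)$ law reweighted by $e^{-V(u)}\propto e^{-u/2}p(u)$. For $\tau>0$ the reweighted density is proportional to
$$\exp\Big\{-\frac{(u-\eta_i-\tau^2/2)^2}{2\tau^2}-\frac u2\Big\}\,p(u)\ \propto\ \exp\Big\{-\frac{(u-\eta_i)^2}{2\tau^2}\Big\}\,p(u).$$
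This is the conditional law of $\xi_i$ given $\eta_i$. The same conclusion is trivial for $\tau=0$. Thus, given $\tau$, the two limiting sequences are independent with law $\mathcal L_\tau$.

The same reweighting carries the relation $\delta(M^1,M^2)-t_c\to0$ from $\Pi_c$ to $\Pi_n$. By Lemma 6(b), $t_n-t_c\to0$.

\emph{Step 3: identification of $\tau$.} Multiply (\ref{stein}) by $h(t_n)$, with $h$ bounded and continuous, and take expectations. Since $t_n$ is symmetric in the observations, the average over $i$ may be replaced by its first term. That term is uniformly integrable. By Step 2 and identity (\ref{cov}) of Appendix B,
$$E\big[h(\tau)\{1/\kappa-\tau^2/2-2\tau^2\FI(\tau)\}\big]=0 .$$
As $h$ is arbitrary, $\tau$ solves (\ref{fixed}) almost surely. By Proposition 2.2, $\tau=\tau_\kappa$. $\Box$

\head{Lemma 8.} {\it For every $\kappa\in[0,\infty]$ and all $a\ne b$, including $a=0$, the quantity $q_{ab}=n^{-1}\sum_i\psi_i^a\psi_i^b$ tends to $e(\kappa)$ in $L^2$. Also $q_{aa}\to J_0$.}

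\head{Proof.} By Lemma 5 it is enough to consider $q_{00}$ and $q_{12}$. The first is covered by the law of large numbers. For the second, put $A_n=E\av{\psi_1^1}^2$ and $B_n=E\av{\psi_1^1\psi_2^1}^2$. Then
$$Eq_{12}=A_n,\qquad Eq_{12}^2=B_n+O(1/n).$$
If $0<\kappa<\infty$, Lemma 7, uniform integrability and (\ref{cov}) give $A_n\to e(\kappa)$ and $B_n\to e(\kappa)^2$.

By Lemma 5, $\av{\psi_1^1}$ and $\av{\psi_1^1\psi_2^1}$ are the conditional expectations of $\psi_1^0$ and $\psi_1^0\psi_2^0$ given the invariant functions of $\mathcal D$. So for fixed $d$ and $\ell$, both $A_n$ and $B_n$ are nondecreasing in $n$. Compare with the sample size $\lceil\kappa'd^2\rceil$, where $0<\kappa'<\infty$.

If $\kappa=0$, then $\limsup B_n\le e(\kappa')^2$ for every $\kappa'$, while $A_n\ge(E\psi_1^0)^2\to1$. If $\kappa=\infty$, then $\liminf A_n\ge e(\kappa')$ for every $\kappa'$, while $B_n\le E(\psi_1^0\psi_2^0)^2\to J_0^2$. In both cases the continuity of $e$ completes the proof. $\Box$

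\head{Proof of Theorem 3.1.} Take $\ell=\lceil\{d\min(n,d^2)\}^{1/2}\rceil$. Let $\Omega=\Sigma^{-1}$ be random, with $\ell\Omega$ Wishart with $\ell$ degrees of freedom and scale matrix $I$. Since $d=o(\ell)$, we have $\|\Sigma-I\|\to0$.

Let $P_0^*$ be the law of $(\Omega^{-1/2}x_i)_{i\le n}$. Let $P_1^*$ be the law of $(\Omega^{-1/2}(x_i+\mu))_{i\le n}$, with $\mu$ as in Lemma 3. These are mixtures over $H_0$ and over $H_{1n}$. Hence $E_0^*\varphi_n\le\alpha+o(1)$, and the infimum in the theorem is at most $E_1^*\varphi_n+o(1)$.

The joint law of $\Omega$ and the data has likelihood ratio $\Lambda$, evaluated at the standardized data. So $\Lambda^*=dP_1^*/dP_0^*$ is the conditional expectation of $\Lambda$ given the observations, under the null mixture. After the substitution $M\mapsto\Omega^{1/2}M\Omega^{1/2}$, the null posterior of $\Omega$ is (\ref{post}) with $B=\ell\Omega$. The statistics $S^a=S(\psi^a,M^a)$ are invariant. Lemma 3 and Jensen's inequality therefore give
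\begin{equation}\label{approx}
\lim_{L\to\infty}\limsup_nE|\Lambda^*-\av{h_L(S^1)}|=0 .
\end{equation}

Write $e=e(\kappa)$. By Lemmas 2, 6(a) and 8, the vector $(S^1,\dots,S^k)$ converges in law to $(eZ+(J_0^2-e^2)^{1/2}Z^a)_{a\le k}$, where $Z,Z^1,\dots,Z^k$ are independent standard normal variables. The $k$-th moment of the bounded variable $\av{h_L(S^1)}$ is $E\prod_{a\le k}h_L(S^a)$. So this variable converges in law to
$$E\{h_L(eZ+(J_0^2-e^2)^{1/2}Z^1)\mid Z\}.$$
Let $L\to\infty$ and use (\ref{approx}). Under $P_0^*$, the ratio $\Lambda^*$ is uniformly integrable and converges in law to $\exp(\lambda eZ-\lambda^2e^2/2)$.

For $c=\exp(\lambda ez_\alpha-\lambda^2e^2/2)$ we conclude that
$$E_1^*\varphi_n\le c\,E_0^*\varphi_n+E_0^*(\Lambda^*-c)_+\le\Phi(\lambda e-z_\alpha)+o(1).\qquad\Box$$

\head{Proof of Theorem 3.2.} By invariance take $\Sigma=I$, and let $\ell=0$. Under $P_0$ we have $w_i^*=\av{\psi_i^1}$. By Lemma 8,
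$$n^{-1}\sum(w_i^*)^2=\av{q_{12}}\to e(\kappa),\qquad n^{-1}\sum w_i^*\psi_i^0=\av{q_{01}}\to e(\kappa).$$
The fourth moments of the weights are bounded by Jensen's inequality, and $\|\bar M-I\|\to0$ by Lemma 6. Lemma 4 applies with $a=b=e(\kappa)$.

Hotelling's statistic is an increasing function of the statistic in Lemma 4 with $w_i=1$ and $\hat M^{-1}=n^{-1}\sum y_iy_i'$. For a unit vector $v$,
$$(v'x_1)^2\le d\,(v'x_1)^2/\|x_1\|^2+(\xi_1^0)_+,$$
which is uniformly sub-exponential. Bernstein's inequality and a net give $\|\hat M-I\|\to0$ under $P_0$, since $d=o(n)$. Lemma 4 applies with $a=b=1$. $\Box$

\head{Proof of Corollary 3.1.} For unknown $\Sigma$, combine Proposition 2.1 with Theorems 3.1 and 3.2. For known $\Sigma$, take $\Sigma=I$. The upper bound follows from Lemma 3 and the last display in the proof of Theorem 3.1, with $J_0$ in place of $e$. It is attained by Lemma 4 with $w_i=\psi_d(\|y_i\|^2-d)$ and $\hat M=I$. Finally, $e(\kappa)<J_0$ for $\kappa<\infty$ by Proposition 2.2. $\Box$

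\head{Proof of Theorem 3.3.} Take $\Sigma=I$ and $\ell=0$, and work under $P_0$. We have $D_i^2-d=\av{\xi_i^1}$, which differs from $k^{-1}\sum_{a=1}^k\xi_i^a$ by at most $Ck^{-1/2}$ in $L^2$. Put $m(\eta)=E(\xi\mid\eta)$, where $\eta=\xi+\tau_\kappa Z$. By Lemma 7, the pairs $(D_i^2-d,\psi_i^0)$, $i=1,2$, converge in law to independent copies of $(m(\eta),\psi(\xi))$. By exchangeability, the empirical distribution of the $n$ pairs converges weakly, in probability, to the law of $(m(\eta),\psi(\xi))$.

The function $m$ is continuous and strictly increasing, since $m'=\Var(\xi\mid\eta)/\tau_\kappa^2$. So the empirical distribution of $(R_i/n,\psi_i^0)$ converges to the law of $(F(\eta),\psi(\xi))$. By Appendix B, $E(\psi(\xi)\mid\eta)=K_\kappa(F(\eta))$. The $\psi_i^0$ have bounded second moments, so for $K$ continuous on $[0,1]$,
$$n^{-1}\sum w_i^K\psi_i^0\to\int_0^1KK_\kappa,\qquad n^{-1}\sum(w_i^K)^2\to\int_0^1K^2 .$$
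Averaging over blocks is a contraction in $L^2$ and in $L^4$. So these limits extend to all $K\in L^4$, and $n^{-1}\sum(w_i^K)^4\le\int K^4$. Lemma 4 gives (a), since $K_\kappa\in L^4$ by Jensen's inequality and $\int K_\kappa^2=e(\kappa)$.

The weights $w^\gamma$ differ from those for $K=1_{(0,\gamma)}$ in at most one entry, by at most $1$. So Lemma 4 applies with $a=\gamma$ and $b=\int_0^\gamma K_\kappa=\gamma-2f(F^{-1}(\gamma))$. If the $g_d$ are nonincreasing, then $\psi\ge0$ and $K_\kappa\ge0$, so $0\le b<\gamma$. This proves (b). $\Box$

\section{Appendix B: Properties of the Efficiency Function}

This appendix uses only Lemma 1. For $\tau>0$ let $f$ be the density of $\eta=\xi+\tau Z$, and let $s=-f'/f$.

\head{(Property 1) Conditional moments.} Differentiating the convolution in each of its two forms gives
$$E(\psi(\xi)\mid\eta)=1+2s(\eta),\qquad E(\xi\mid\eta)=\eta-\tau^2s(\eta).$$
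Integration by parts gives $Es(\eta)=0$, $E\,\eta s(\eta)=1$ and $E\,\xi(\psi(\xi)-1)=2$. Therefore, under $\mathcal L_\tau$,
\begin{equation}\label{cov}
E\psi(\xi^1)\psi(\xi^2)=J(\tau),\qquad\tfrac12E(\xi^1-\xi^2)(\psi(\xi^1)-\psi(\xi^2))=2\tau^2\FI(\tau).
\end{equation}
Both identities also hold for $\tau=0$.

\head{(Property 2) Uniqueness and monotonicity.} We have $s'=\tau^{-2}-\tau^{-4}\Var(\xi\mid\eta)$, and $f$ is log-concave. So $0\le s'\le\tau^{-2}$. Moreover $\FI=Es'(\eta)$ and $d\FI/d(\tau^2)=-E\{s'(\eta)^2\}$ (McKean (1966)). Hence
$$-\FI/\tau^2\le d\FI/d(\tau^2)<0 .$$
Thus $\FI$ is strictly decreasing, while $\tau^2\FI$ is nondecreasing and at most $1$. As $\tau\to0$, $E(\psi(\xi)\mid\eta)\to\psi(\xi)$ in $L^2$, so $J(\tau)\to J_0$. As $\tau\to\infty$, $J(\tau)\to1$.

It follows that $\tau^2J(\tau)$ increases continuously and strictly from $0$ to $\infty$. This gives the uniqueness of $\tau_\kappa$, and the continuity and strict monotonicity of $e$ on $[0,\infty]$.

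\head{(Property 3) Upper bounds.} Write $e=e(\kappa)$ and $\tau=\tau_\kappa$, so that $\tau^{-2}=\kappa e/2$. The inequality $\FI\le\tau^{-2}$ gives $e\le1+2\kappa e$, which is the first bound in Proposition 2.2.

If the $g_d$ are nonincreasing, then $\psi\ge0$ and so $s\ge-1/2$. Integrating $f'\le f/2$ shows that $f\le1/2$. At a point where $s=t>0$, the bound $s'\le\tau^{-2}$ gives $f\le(\max f)\,e^{-\tau^2t^2/2}$. Therefore
$$\FI=\int f\,ds\le\frac12\Big(\frac12+\frac{\sqrt{\pi/2}}\tau\Big).$$
Consequently
$$e\le2+\frac{\sqrt{2\pi}}\tau=2+\sqrt{\pi\kappa e}\le2+\frac{\pi\kappa+e}2,$$
that is, $e\le4+\pi\kappa$. Properties 2 and 3 prove Proposition 2.2. $\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica} 6, 311--329.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. {\it Proc. Natl. Acad. Sci. USA} 116, 5451--5460.

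Barbier, J., Panchenko, D. and S\'aenz, M. (2022). Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. {\it Inf. Inference} 11, 1079--1108.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. {\it Proc. Natl. Acad. Sci. USA} 110, 14563--14568.

Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it J. Funct. Anal.} 22, 366--389.

Chakraborty, C. and Dhar, S. S. (2018). A test for multivariate location parameter in elliptical model based on forward search method. arXiv:1804.03942.

Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. {\it Ann. Statist.} 45, 1024--1058.

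de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields} 75, 261--277.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. {\it Probab. Theory Related Fields} 166, 935--969.

Eaton, M. L. (1989). {\it Group Invariance Applications in Statistics.} IMS, Hayward.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. {\it J. Bus. Econom. Statist.} 39, 807--815.

Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.

Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. {\it Amer. J. Math.} 105, 843--854.

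Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. {\it Ann. Statist.} 30, 1103--1133.

Maillard, A., Troiani, E., Martin, S., Krzakala, F. and Zdeborov\'a, L. (2024). Bayes-optimal learning of an extensive-width neural network from quadratically many samples. {\it Adv. Neural Inf. Process. Syst.} 37.

McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. {\it Arch. Rational Mech. Anal.} 21, 343--367.

Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. {\it Bernoulli} 22, 1745--1769.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34, 335--343.

Shcherbina, M. and Tirozzi, B. (2003). Rigorous solution of the Gardner problem. {\it Comm. Math. Phys.} 234, 383--422.

Talagrand, M. (2011). {\it Mean Field Models for Spin Glasses, Volume I.} Springer, Berlin.
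}

\end{document}
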